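# FROM POPULATION TO SAMPLE: A SHORT PROOF OF EFFICIENCY FOR THE COVARIATE-ADAPTIVE FUSION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Covariate-Adaptive Fusion Estimator (CAFE) estimates a language model's mean score on deployment tasks from a scored benchmark and a small number of target evaluations. Its efficiency does not follow from the usual cross-fitting argument, because its density ratio is fitted on all covariates and passes this dependence to its fusion coefficient. We give a short proof of the CAFE efficiency theorem under the original assumptions. First, we control the hardest remainder by an elementary Cauchy–Schwarz inequality that measures one factor in the population and the other in the sample. The second factor may depend arbitrarily on the data, so no multiplier process has to be analyzed. Second, we show that the assumptions force the optimal coefficient to be bounded, which makes the passage to limiting sample proportions immediate. Third, we obtain the efficiency bound from one moment identity and one explicit submodel. The argument recovers asymptotic linearity, normality, efficiency, and consistent variance estimation, with the same or different evaluators.

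## 1 INTRODUCTION

A benchmark may differ from deployment both in its tasks and in the evaluator who scores the responses. Anonymous (2027) proposed CAFE to reuse benchmark scores under both kinds of shift. Their main theorem (Theorem 1, stated formally as Theorem 2) shows that CAFE is asymptotically normal and semiparametrically efficient, and that its variance estimator is consistent. We give a simpler proof of the whole statement.

The main obstacle is the held-out source average

$$
\mathbb P_{\mathcal S,\ell}\big[(\widehat q-q)\,\widehat a_\ell\,(\widehat m_\ell-m)\big], \tag{1}
$$

where $q$ is a density ratio, $m$ is a regression function, and $\widehat a_\ell$ is a coefficient fitted in a reproducing kernel Hilbert space (RKHS). The rate assumption concerns *population* norms, whereas (1) is a *sample* average over points that were used to fit $\widehat q$, and hence $\widehat a_\ell$. The original proof bounds the fluctuation of (1) uniformly over both fitted functions. It uses the Donsker property of RKHS balls and of product classes. It then handles the changing multiplier $\widehat m_\ell-m$ through a finite approximation, equicontinuity, and a multiplier contraction inequality.

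An upper bound on (1) does not require control of that fluctuation. We show that a consistent estimator in a bounded Donsker class satisfies

$$
\mathbb P_n|(\widehat q-q)b|\le\|\widehat q-q\|_{L_2(P)}\|b\|_{L_2(\mathbb P_n)}+o_P(n^{-1/2})\max_{i\le n}|b(X_i)|
$$

**simultaneously for every function $b$**. Taking $b=\widehat a_\ell(\widehat m_\ell-m)$ disposes of (1). The inequality comes from integrating $|u|\le c+(|u|-c)_+$ over the threshold $c$.

Two further observations shorten the rest. The assumptions already imply that the optimal coefficient is bounded, so a one-line uniform estimate replaces the original integrability and dominated-convergence argument. Boundedness also makes the influence function the score of an actual submodel. Efficiency then follows without describing the tangent space or computing a projection.

## 2 EVALUATION SETTING

We observe two independent i.i.d. samples. The source sample has $n_{\mathcal S}$ records $(X,Y)$, where $X$ represents a task and $Y$ is the benchmark evaluator's score. The target sample has $n_{\mathcal T}$ records $(X,R,RY,R\widetilde Y)$. Here $\widetilde Y$ is the target evaluator's score, and $R$ is independent of $(X,Y,\widetilde Y)$ and Bernoulli with mean $\alpha>0$. The estimand is $\mu=\mathbb E_{\mathcal T}\widetilde Y$. The *same-evaluator setting* is the case $\widetilde Y=Y$.

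The covariate densities satisfy $p_{\mathcal S}>0$ wherever $p_{\mathcal T}>0$. Thus $q=p_{\mathcal T}/p_{\mathcal S}$ obeys

$$
\mathbb E_{\mathcal S}\{q(X)f(X)\}=\mathbb E_{\mathcal T}f(X). \tag{2}
$$

A record $O$ includes its sample label $G\in\{\mathcal S,\mathcal T\}$. Put $N=n_{\mathcal S}+n_{\mathcal T}$ and $\pi_g=n_g/N$. All limits are taken with $\pi_g\to\pi_g^0\in(0,1)$. We write $\mathbb P_g$ for the average over sample $g$ and $\|\cdot\|_{p,g}$ for the $L_p(P_g)$ norm. Probability statements about suprema are understood in outer probability.

## 3 RELATED WORK

**Efficient data fusion.** The estimator, influence function, and theorem studied here are due to Anonymous (2027), whose proof is the only earlier one we know. We retain its algebraic expansion of the error, its conditioning on all covariates, its second-moment bound for kernel averages, and the score components that define our submodel. Each is proved again below. Li et al. (2023) studied borrowing under a shared conditional mean, and Xu et al. (2026) treat general shared conditional functionals. The latter analyze a different estimator and require a density ratio bounded away from zero, which is not assumed here. Cross-fitting follows Chernozhukov et al. (2018). Conditioning on covariates is familiar from the analysis of balancing weights (Hirshberg and Wager, 2021), and finding an influence function by differentiating a moment identity is classical (Newey, 1994).

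**Empirical and population norms.** Van de Geer (2014) bounds empirical inner products uniformly over pairs of function classes. Van der Vaart and Wellner (2007) study empirical processes indexed by estimated functions, and the last step of our Lemma 1(ii) is an instance of their Theorem 2.1. The pointwise inequality behind Lemma 1(i) is Young's inequality for the loss of Huber (1964). Writing a convex function as a mixture of the functions $(x-c)_+$ is a standard device in majorization (Hardy et al., 1952). Our contribution is to combine these ideas into a bound that places no complexity restriction on one factor, and to apply it to (1).

## 4 CAUCHY–SCHWARZ BETWEEN POPULATION AND SAMPLE

For probability measures $P,Q$ and a bounded measurable function $u$, define

$$
D(u;Q,P)=\sup_{c\ge0}\big|(Q-P)(|u|-c)_+\big|.
$$

**Lemma 1.** (i) *If $b$ is measurable and $|b|\le B$ holds $Q$-almost surely, then*

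$$
Q|ub|\le\|u\|_{L_2(P)}\|b\|_{L_2(Q)}+B\,D(u;Q,P). \tag{3}
$$

(ii) *Let $\mathbb P_n$ be the empirical measure of an i.i.d. sample from $P$, and let $\mathcal U$ be a uniformly bounded $P$-Donsker class. If $\Pr(\widehat u\in\mathcal U)\to1$ and $\|\widehat u\|_{L_2(P)}=o_P(1)$, then $D(\widehat u;\mathbb P_n,P)=o_P(n^{-1/2})$.*

Appendix B.1 contains the proof.

**Remark 1.** When $Q=P$, (3) is the usual Cauchy–Schwarz inequality. One could instead apply that inequality in the sample and substitute $\mathbb P_n\widehat u^2=P\widehat u^2+o_P(n^{-1/2})$. This leaves an error $o_P(n^{-1/4})\|b\|_{L_2(\mathbb P_n)}$, which calls for a separate rate on the regression. Lemma 1 allows the regression to converge arbitrarily slowly, as the original theorem does.

## 5 EFFICIENCY OF CAFE

### 5.1 The Efficiency Bound

The two populations are linked through the regression of the benchmark score.

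**Assumption 1** (Conditional mean invariance). $\mathbb E_{\mathcal S}(Y\mid X)=\mathbb E_{\mathcal T}(Y\mid X)=m(X)$.

Let $\widetilde m(X)=\mathbb E_{\mathcal T}(\widetilde Y\mid X)$, $\sigma_g^2(X)=\operatorname{Var}_g(Y\mid X)$, and $\gamma(X)=\operatorname{Cov}_{\mathcal T}(Y,\widetilde Y\mid X)$. We suppress the argument $X$ when possible. At the limiting proportions, the optimal coefficient is

$$
a=\frac{\gamma}{\sigma_{\mathcal T}^2+\kappa q\sigma_{\mathcal S}^2},\qquad \kappa=\frac{\alpha\pi_{\mathcal T}^0}{\pi_{\mathcal S}^0}. \tag{4}
$$

The denominator is assumed positive almost surely (Assumption 2). Values on $\{q=0\}$ play no role, and we set $a=0$ there. With $r=R/\alpha$, $\varepsilon=Y-m$, and $e=\widetilde Y-\widetilde m-a\varepsilon$, define

$$
\psi_{\mathcal T}=\widetilde m-\mu+re,\qquad \psi_{\mathcal S}=qa\varepsilon,\qquad \phi=\frac{\psi_G}{\pi_G^0},\qquad V=\sum_g\frac{\mathbb E_g\psi_g^2}{\pi_g^0}. \tag{5}
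$$

Replacing $\pi^0$ by $\pi$ throughout defines $\kappa_N,a_N,\psi_{g,N},\phi_N$, and $V_N$. In the notation of Anonymous (2027), $a_N=a^*$, $\phi_N=\phi_2$, and $V_N=\operatorname{Var}\{\phi_2(O)\}$. Both $\psi_g$ and $\psi_{g,N}$ have mean zero under $P_g$.

The model consists of the laws in Section 2 that satisfy Assumption 1 and have $|Y|,|\widetilde Y|\le M$. A *regular path* is a one-parameter family in this model, passing through the truth at $t=0$, whose observed-record densities satisfy

$$
\sqrt{p_{g,t}}=\sqrt{p_{g,0}}\,(1+ts_g/2)+o(t)\quad\text{in }L_2.
$$

Its score is $s=s_G$. We use the inner product $\langle f,s\rangle=\sum_g\pi_g^0\mathbb E_g(fs)$, so that $V=\langle\phi,\phi\rangle$.

**Proposition 1.** *Suppose Assumption 1 holds and $Y,\widetilde Y,q,a$ are bounded.*

(i) *Every regular path satisfies $\mu_t=\mu+t\langle\phi,s\rangle+o(t)$.*

(ii) *Some regular path has score $\phi$.*

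*Thus $\phi$ is the efficient influence function at $\pi^0$.*

Appendix B.2 contains the proof. Boundedness of $a$ adds no hypothesis to the main theorem, since we derive it from the original assumptions.

### 5.2 The Estimator

Split each sample into a fixed number $L\ge2$ of equal folds, independently of the data. Let $\mathbb P_{g,\ell}$ and $\mathbb P_{g,-\ell}$ average over fold $\ell$ and its complement. Any randomness used in fitting is independent of the data.

CAFE fits $\widehat q$ once, using all covariates. From the records outside fold $\ell$, it fits $\widehat m_\ell$ and $\widehat{\widetilde m}_\ell$ and computes $\widehat\alpha_\ell=\mathbb P_{\mathcal T,-\ell}R$. It then chooses $\widehat a_\ell$ in an RKHS $\mathcal H$ with kernel $\mathsf K$ by minimizing over $f\in\mathcal H$ the criterion

$$
\mathbb P_{\mathcal T,-\ell}\Big[\frac R{\widehat\alpha_\ell}\{\widetilde Y-\widehat{\widetilde m}_\ell-f\,(Y-\widehat m_\ell)\}^2\Big]
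+\frac{\widehat\alpha_\ell\pi_{\mathcal T}}{\pi_{\mathcal S}}\mathbb P_{\mathcal S,-\ell}\big[\widehat q^2f^2(Y-\widehat m_\ell)^2\big]+\lambda_\ell\|f\|_{\mathcal H}^2,
$$

where $\lambda_\ell>0$. Records in fold $\ell$ contribute

$$
\widehat{\mathcal E}^{\mathcal T}=\widehat{\widetilde m}_\ell+\frac R{\widehat\alpha_\ell}\{\widetilde Y-\widehat{\widetilde m}_\ell-\widehat a_\ell(Y-\widehat m_\ell)\},\qquad
\widehat{\mathcal E}^{\mathcal S}=\widehat q\,\widehat a_\ell(Y-\widehat m_\ell).
$$

The point and variance estimates are

$$
\widehat\mu=\mathbb P_{\mathcal T}\widehat{\mathcal E}^{\mathcal T}+\mathbb P_{\mathcal S}\widehat{\mathcal E}^{\mathcal S},\qquad
\widehat V=\frac{\mathbb P_{\mathcal T}(\widehat{\mathcal E}^{\mathcal T}-\widehat\mu)^2}{\pi_{\mathcal T}}+\frac{\mathbb P_{\mathcal S}(\widehat{\mathcal E}^{\mathcal S})^2}{\pi_{\mathcal S}}.
$$

**Theorem 1** (Informal; Anonymous, 2027). *Under conditional mean invariance, regularity, nuisance consistency, and a product-rate condition, $\widehat\mu$ is asymptotically normal and efficient, and $\widehat V$ consistently estimates its asymptotic variance $V$.*

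Appendix A gives the formal statement, and Appendix B.3 proves it.

## 6 DISCUSSION

The estimation error splits into three kinds of terms. Two are centered averages, one real-valued and one RKHS-valued, and Chebyshev's inequality controls both. The third is the product (1), which Lemma 1 controls. The Donsker assumption enters only there, through two textbook facts: equicontinuity and preservation under Lipschitz maps. The original proof also needs both, the second in the form of preservation under bounded products.

Because Lemma 1 allows any bounded second factor, it may also help in analyzing other estimators that combine full-sample weights with cross-fitted regressions. Like the original theorem, our result takes the nuisance conditions as hypotheses and does not verify them for a particular learner.

## AI USE STATEMENT

An AI system developed the arguments and wrote this paper. The proofs have not been formally verified.

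## A THEORETICAL GUARANTEES

The following conditions are those of Anonymous (2027), with the same numbering. Each is imposed for every $\ell\le L$.

**Assumption 2** (Regularity and boundedness).

- The scores satisfy $|Y|,|\widetilde Y|\le M$ almost surely.
- The space $\mathcal H$ is separable, and its kernel is fixed and measurable with $\sup_x\mathsf K(x,x)\le K_0<\infty$.
- A uniformly bounded $P_{\mathcal S}$-Donsker class $\mathcal Q$ of nonnegative functions contains $q$, and $\Pr(\widehat q\in\mathcal Q)\to1$.
- Both $\|\widehat m_\ell\|_{\infty,\mathcal S}$ and $\|\widehat a_\ell\|_{\mathcal H}$ are $O_P(1)$.
- Almost everywhere, $\pi_{\mathcal S}^0p_{\mathcal S}\sigma_{\mathcal T}^2+\alpha\pi_{\mathcal T}^0p_{\mathcal T}\sigma_{\mathcal S}^2>0$.

**Assumption 3** (Nuisance consistency).

$$
\|\widehat q-q\|_{2,\mathcal S}+\|\widehat{\widetilde m}_\ell-\widetilde m\|_{2,\mathcal T}+\sum_g\|\widehat m_\ell-m\|_{2,g}=o_P(1),
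$$

$$
\mathbb P_{\mathcal T,\ell}(\widehat a_\ell-a_N)^2+\mathbb P_{\mathcal S,\ell}(\widehat q\,\widehat a_\ell-qa_N)^2=o_P(1).
$$

**Assumption 4** (Product rate). $\|\widehat q-q\|_{2,\mathcal S}\|\widehat m_\ell-m\|_{2,\mathcal S}=o_P(N^{-1/2})$.

**Theorem 2** (Anonymous, 2027). *Under Assumptions 1–4, $V_N\to V$, $\widehat V\to V$ in probability, and*

$$
\sqrt N(\widehat\mu-\mu)=\frac1{\sqrt N}\sum_{i=1}^N\phi_N(O_i)+o_P(1)\xrightarrow{d}\mathcal N(0,V). \tag{6}
$$

*Moreover, $\widehat\mu$ is regular and semiparametrically efficient at the proportions $\pi^0$.*

**Remark 2.** The proof also covers the same-evaluator model. It allows $\widehat{\widetilde m}_\ell=\widehat m_\ell$, and the path in Proposition 1(ii) preserves the restriction $\widetilde Y=Y$.

## B PROOFS

### B.1 Proof of Lemma 1

(i) Fix $\tau>0$. Integrating $|u|\le\tau v+(|u|-\tau v)_+$ over $0\le v\le|b|$ gives

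$$
|ub|\le\frac\tau2b^2+\int_0^B(|u|-\tau v)_+\,dv\qquad Q\text{-almost surely}.
$$

Take expectations under $Q$. Replacing $Q$ by $P$ in the last term costs at most $B\,D(u;Q,P)$. Since $\int_0^\infty(|u|-\tau v)_+\,dv=u^2/(2\tau)$,

$$
Q|ub|\le\frac\tau2Qb^2+\frac1{2\tau}Pu^2+B\,D(u;Q,P).
$$

The infimum over $\tau>0$ gives (3).

(ii) We use two facts from van der Vaart and Wellner (1996).

- *Lipschitz preservation* (Theorem 2.10.6). If $\mathcal F_1,\mathcal F_2$ are uniformly bounded $P$-Donsker classes and $\varphi:\mathbb R^2\to\mathbb R$ is Lipschitz, then $\{\varphi(f_1,f_2):f_j\in\mathcal F_j\}$ is $P$-Donsker.
- *Equicontinuity* (Section 2.1.2). If $\mathcal F$ is $P$-Donsker and contains zero, then $\sup\{|(\mathbb P_n-P)f|:f\in\mathcal F,\ \|f\|_{L_2(P)}\le\delta_n\}=o_P(n^{-1/2})$ whenever $\delta_n\to0$.

Let $C$ bound $\mathcal U$. Only thresholds $c\le C$ matter. The constants in $[0,C]$ form a Donsker class, so $\{(|u|-c)_+:u\in\mathcal U,\ 0\le c\le C\}$ is Donsker, and it contains zero. Choose $\delta_n\to0$ such that $\|\widehat u\|_{L_2(P)}\le\delta_n$ with probability tending to one. Since $0\le(|\widehat u|-c)_+\le|\widehat u|$ for every $c\ge0$, equicontinuity gives the claim. ∎

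### B.2 Proof of Proposition 1

Take everywhere-bounded versions of $m,\widetilde m,q,a$.

(i) Factor $p_{g,t}-p_{g,0}$ as a difference of squares. Cauchy–Schwarz shows that it equals $ts_gp_{g,0}+o(t)$ in $L_1$. Hence

$$
\mathbb E_{g,t}f=\mathbb E_gf+t\,\mathbb E_g(fs_g)+o(t), \tag{7}
$$

uniformly over functions $f$ of the record with a common bound.

Let $m_t$, with $|m_t|\le M$, be the shared regression along the path, and put $r=1$ on source records. The function $r\operatorname{sgn}(m_t-m)(Y-m_t)$ has mean zero under $P_{g,t}$ and mean $-\mathbb E_g|m_t-m|$ under $P_g$. By (7), $\mathbb E_g|m_t-m|\to0$. Thus $h_t=a(m_t-m)$ is uniformly bounded and tends to zero in probability in both populations.

Taking expectations in (5) gives the exact identity

$$
\sum_g\mathbb E_{g,t}\psi_g=\mu_t-\mu+\big\{\mathbb E_{\mathcal S,t}(qh_t)-\mathbb E_{\mathcal T,t}h_t\big\}. \tag{8}
$$

Apply (7) to each expectation. The left side is $t\langle\phi,s\rangle+o(t)$. Inside the braces, the leading terms cancel by (2), leaving

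$$
t\{\mathbb E_{\mathcal S}(qh_ts_{\mathcal S})-\mathbb E_{\mathcal T}(h_ts_{\mathcal T})\}+o(t)=o(t).
$$

This proves (i). If $\alpha$ also varies along the path, (8) gains the term $(1-\alpha/\alpha_t)\mathbb E_{\mathcal T,t}(re)$. It is $O(t^2)$ by (7), so the conclusion is unchanged.

(ii) Multiply the source law of $(X,Y)$ and the target law of $(X,Y,\widetilde Y)$, respectively, by

$$
1+\frac{tqa\varepsilon}{\pi_{\mathcal S}^0}
\qquad\text{and}\qquad
\Big(1+\frac{t(\widetilde m-\mu)}{\pi_{\mathcal T}^0}\Big)\Big(1+\frac{te}{\alpha\pi_{\mathcal T}^0}\Big).
$$

All terms are bounded, $\varepsilon$ and $e$ are centered given $X$, and $\mathbb E_{\mathcal T}\widetilde m=\mu$. For small $|t|$ we therefore obtain probability laws with unchanged null sets. The regressions of $Y$ move by

$$
\frac{tqa\sigma_{\mathcal S}^2}{\pi_{\mathcal S}^0}
\qquad\text{and}\qquad
\frac{t(\gamma-a\sigma_{\mathcal T}^2)}{\alpha\pi_{\mathcal T}^0},
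$$

which agree by (4). Hence the path stays in the model. For an observed target record, the last factor of the likelihood ratio becomes $1+tre/\pi_{\mathcal T}^0$. The path is therefore regular, with scores $\psi_g/\pi_g^0$. ∎

### B.3 Proof of Theorem 2

Fix a fold $\ell$ and omit its index from fitted quantities. The reproducing property gives $\|\widehat a\|_\infty\le\sqrt{K_0}\|\widehat a\|_{\mathcal H}=O_P(1)$.

**The optimal coefficient is bounded.** From (4),

$$
|a_N-a|=|a|\frac{|\kappa-\kappa_N|\,q\sigma_{\mathcal S}^2}{\sigma_{\mathcal T}^2+\kappa_Nq\sigma_{\mathcal S}^2}\le|a|\,\Big|\frac{\kappa}{\kappa_N}-1\Big|. \tag{9}
$$

In particular, $|a_N|\ge|a|/2$ for large $N$. Choose $C$ such that $\|\widehat a\|_\infty\le C$ with probability at least $1/2$ for all large $N$. On this event,

$$
\mathbb P_{\mathcal T,\ell}\,\mathbb I(|a|>2C+2)\le\mathbb P_{\mathcal T,\ell}(\widehat a-a_N)^2.
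$$

The right side is $o_P(1)$. The left side converges in probability to the constant $P_{\mathcal T}(|a|>2C+2)$, which must therefore vanish. Since $a=0$ on $\{q=0\}$, $a$ is almost surely bounded in both populations.

Now (9) gives $\|a_N-a\|_{\infty,g}\to0$ and $\|\psi_{g,N}-\psi_g\|_{\infty,g}\to0$. Thus Assumption 3 holds with $a$ in place of $a_N$, and $V_N\to V$. Also,

$$
\frac1N\sum_{i=1}^N\phi_N(O_i)=\sum_g\mathbb P_g\psi_{g,N}=\sum_g\mathbb P_g\psi_g+o_P(N^{-1/2}), \tag{10}
$$

because the difference has mean zero and variance $o(N^{-1})$.

**The error has three parts.** Write $u=\widehat q-q$, $d=\widehat m-m$, and $\widetilde d=\widehat{\widetilde m}-\widetilde m$. Let $\mathcal E^{\mathcal T}$ be $\widehat{\mathcal E}^{\mathcal T}$ with $R/\widehat\alpha$ replaced by $r$, leaving all fitted functions unchanged. Subtraction gives

$$
\begin{aligned}
\Delta_{\mathcal T}&:=\mathcal E^{\mathcal T}-\mu-\psi_{\mathcal T}=A_{\mathcal T}+r\widehat ad,
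& A_{\mathcal T}&=(1-r)\widetilde d-r(\widehat a-a)\varepsilon,\\
\Delta_{\mathcal S}&:=\widehat{\mathcal E}^{\mathcal S}-\psi_{\mathcal S}=A_{\mathcal S}-q\widehat ad-u\widehat ad,
& A_{\mathcal S}&=(\widehat q\,\widehat a-qa)\varepsilon.
\end{aligned}
$$

We claim that

$$
\sum_g\mathbb P_{g,\ell}\Delta_g^2=o_P(1),\qquad \sum_g\mathbb P_{g,\ell}\Delta_g=o_P(N^{-1/2}). \tag{11}
$$

Let $\mathcal D$ consist of the partition, the fitting randomness, and the records outside fold $\ell$. Markov's inequality given $\mathcal D$ yields

$$
\mathbb P_{g,\ell}d^2=O_P(1)\|d\|_{2,g}^2=o_P(1),\qquad \mathbb P_{\mathcal T,\ell}\widetilde d^{\,2}=o_P(1). \tag{12}
$$

Since $r$ and $\varepsilon$ are bounded,

$$
|A_{\mathcal T}|\lesssim|\widetilde d|+|\widehat a-a|,\qquad |A_{\mathcal S}|\lesssim|\widehat q\,\widehat a-qa|. \tag{13}
$$

These bounds have empirical mean square $o_P(1)$ by (12) and Assumption 3. Every other term of $\Delta_g$ is bounded by $O_P(1)|d|$. This proves the first part of (11).

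For the second part, we use Chebyshev's inequality in the following form. Suppose $W_1,\dots,W_n$ take values in a separable Hilbert space and are independent given a $\sigma$-field $\mathcal F$. Then

$$
\frac1n\sum_i\mathbb E(\|W_i\|^2\mid\mathcal F)=o_P(1)
\quad\Longrightarrow\quad
\frac1n\sum_i\{W_i-\mathbb E(W_i\mid\mathcal F)\}=o_P(n^{-1/2}), \tag{14}
$$

since the cross terms in the squared norm have conditional mean zero.

*Centered terms.* Condition on $\mathcal D$ and all covariates. This fixes every fitted function and the bounds in (13). The held-out values of $A_g$ are then independent and centered, by Assumption 1 and the independence of $R$. Hence (14) gives $\mathbb P_{g,\ell}A_g=o_P(N^{-1/2})$.

*Kernel terms.* Condition on $\mathcal D$ alone. The $\mathcal H$-valued variables $W_{\mathcal T}=rd\,\mathsf K(X,\cdot)$ and $W_{\mathcal S}=qd\,\mathsf K(X,\cdot)$ have the same mean by (2). Their second moments are at most a constant times $\|d\|_{2,g}^2=o_P(1)$. The reproducing property and (14) give

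$$
\big|\mathbb P_{\mathcal T,\ell}(r\widehat ad)-\mathbb P_{\mathcal S,\ell}(q\widehat ad)\big|
\le\|\widehat a\|_{\mathcal H}\,\|\mathbb P_{\mathcal T,\ell}W_{\mathcal T}-\mathbb P_{\mathcal S,\ell}W_{\mathcal S}\|_{\mathcal H}
=o_P(N^{-1/2}).
$$

*Product term.* The held-out source covariates are independent of $d$, so almost surely $|d|\le\|d\|_{\infty,\mathcal S}=O_P(1)$ at each of them. Apply Lemma 1 with $\mathcal U=\mathcal Q-q$ and $b=\widehat ad$:

$$
\mathbb P_{\mathcal S,\ell}|u\widehat ad|
\le\|\widehat a\|_\infty\Big\{\|u\|_{2,\mathcal S}(\mathbb P_{\mathcal S,\ell}d^2)^{1/2}+\|d\|_{\infty,\mathcal S}\,o_P(N^{-1/2})\Big\}.
$$

This is $o_P(N^{-1/2})$ by (12) and Assumption 4, which completes (11).

**Estimating $\alpha$ has no first-order effect.** We have

$$
\widehat{\mathcal E}^{\mathcal T}-\mathcal E^{\mathcal T}=(\alpha/\widehat\alpha-1)(re+\Delta_{\mathcal T}-\widetilde d).
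$$

The first factor is $O_P(N^{-1/2})$. Since $re$ is bounded and centered, (11) and (12) show that the second has empirical mean $o_P(1)$ and empirical mean square $O_P(1)$. Thus (11) remains true with $\widehat{\mathcal E}^{\mathcal T}$ in place of $\mathcal E^{\mathcal T}$.

**Normality and variance estimation.** Averaging the second part of (11) over the $L$ folds gives

$$
\widehat\mu-\mu=\sum_g\mathbb P_g\psi_g+o_P(N^{-1/2}). \tag{15}
$$

Together with (10) and the central limit theorem in each sample, this proves (6). By the first part of (11) and consistency of $\widehat\mu$, the contributions $\widehat{\mathcal E}^{\mathcal T}-\widehat\mu$ and $\widehat{\mathcal E}^{\mathcal S}$ are within $o_P(1)$ of $\psi_{\mathcal T}$ and $\psi_{\mathcal S}$ in empirical $L_2$ norm. The triangle inequality and the law of large numbers give $\widehat V\to V$ in probability.

**Regularity and efficiency.** Proposition 1 applies because $a$ is bounded. Along a regular path with score $s$, the log likelihood ratio at $t=\theta/\sqrt N$ is

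$$
\frac\theta{\sqrt N}\sum_{i=1}^Ns(O_i)-\frac{\theta^2}2\langle s,s\rangle+o_P(1)
$$

(van der Vaart, 1998, Theorem 7.2, applied to each sample). By (15), it is jointly asymptotically normal with $\sqrt N(\widehat\mu-\mu)$, with covariance $\theta\langle\phi,s\rangle$. Le Cam's third lemma (van der Vaart, 1998, Example 6.7) says that under this alternative the limit of $\sqrt N(\widehat\mu-\mu)$ is shifted by that covariance. By Proposition 1(i), $\sqrt N(\mu_t-\mu)$ tends to the same number. Hence $\sqrt N(\widehat\mu-\mu_t)\xrightarrow{d}\mathcal N(0,V)$ under every such alternative, so $\widehat\mu$ is regular.

Finally, consider a path with information $I=\langle s,s\rangle>0$ and derivative $\dot\mu$. The convolution theorem states that the limit law of any regular estimator is the convolution of $\mathcal N(0,\dot\mu^2/I)$ with some probability law (van der Vaart and Wellner, 1996, Theorem 3.11.2). If $V>0$, the path in Proposition 1(ii) has $I=\dot\mu=V$. The lower bound is therefore $V$, which $\widehat\mu$ attains. If $V=0$, efficiency is immediate. ∎
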